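# The Value of Many Bits of Help to a Guesser

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a guesser gain from $k$ bits of advice, when the adviser sees only a noisy copy of the secret? Weinberger and Shayevitz measured this gain by the *guessing efficiency*, the smallest factor by which the advice can multiply the $s$th guessing-moment of a long random vector. For a uniform binary vector and a binary symmetric channel with crossover probability $\delta$, their upper and lower bounds are exponentially far apart in $k$. We close this gap, including the leading constant. For every fixed $s>0$ and $0<\delta<1/2$, the guessing efficiency is $(C+o(1))\,k^{-(s-\alpha)/2}\,2^{-\alpha k}$ as $k\to\infty$, where $\alpha=s(1-2\delta)^2/(1+4s\delta(1-\delta))$ and $C$ is explicit. It is attained asymptotically by a Plurality function, and the matching lower bound holds for all helper functions. For a general finite channel with a uniform input we determine the exponent, which is a reverse hypercontractivity constant.

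## I. Introduction

Suppose that Alice looks for the value of a random variable $X$ by trying candidates one at a time. She does best to try likelier candidates first. If $\mathrm{ORD}(x)$ is the position of $x$ in this order, her effort is measured by the *guessing-moment* $G_s(X):=\mathbb E\,\mathrm{ORD}(X)^s$, studied by Massey [1] and Arikan [2]. Given a message $J$, she uses the posterior order $\mathrm{ORD}(x\mid j)$, and the resulting moment is denoted by $G_s(X\mid J)$.

Weinberger and Shayevitz [3] asked how much a short message can help when its sender, Bob, has only a noisy view of the secret. In their main setting $X$ is a uniform vector of $n$ bits, Bob sees it through a binary symmetric channel (BSC) with correlation $\rho=1-2\delta$, and he sends $k$ bits. The *guessing efficiency* $\gamma_s^{(k)}(\delta)$ is the smallest ratio $G_s(X\mid J)/G_s(X)$ as $n\to\infty$. By a maximum-entropy argument they proved that $\gamma_s^{(k)}(\delta)\ge c_s2^{-s\rho^2k}$ for some $c_s>0$ [3, Remark 12]. Their upper bounds come from the Dictator and Majority functions, and the journal version of [3] extends the former to $k$ bits.

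We show that both $k$-bit bounds can be improved exponentially, and we find the point at which they meet. For fixed $s$ and $\delta$, Theorem 1 gives $\gamma_s^{(k)}(\delta)$ up to a factor $1+o(1)$ as $k\to\infty$. An asymptotically optimal helper cuts his observation into $2^k$ blocks and names the block with the most ones. We call this the *Plurality* function. For $k=1$ it is equivalent to Majority.

Plurality is analyzed in Section III. The main work is the lower bound in Section IV. Each message has a score, which measures how useful it would be given Bob's observation. We first bound the expected number of messages with a high score. This is not enough, because Bob would do better if the high scores of different messages occurred on disjoint events. An entropy argument rules this out. It shows that in any efficient scheme the competing scores are nearly jointly Gaussian on small random subcubes, and rare Gaussian threshold events cannot avoid each other much better than independent ones do. Section V compares the exponents numerically, and Section VI finds the exponent for a general channel.

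*Related Work.* Graczyk and Lapidoth [4] found the guessing exponent when $k$ grows linearly with $n$. Here $n\to\infty$ first, so estimates that are accurate only to a factor $2^{o(n)}$ do not suffice. The conjecture of Courtade and Kumar on the most informative bit was recently proved [5]. This makes the conditional one-bit bound of [3, Remark 7] unconditional. Bogdanov and Mossel [6] used hypercontractivity to find the exponent for agreeing on $k$ random bits, a problem in which reading off $k$ coordinates is also suboptimal.

The closest work in method is that of Lu [7], who finds the sharp asymptotic noise stability of equal-measure partitions of Gaussian space into many cells. Plurality is *not* asymptotically optimal for that problem. Lu also obtains a Gamma-function constant for a related Gaussian prediction problem. The converse in [7, Sections 9–10] linearizes high scores locally and then makes a Poisson comparison, and ours has the same outline. However, it rests on Borell's theorem and a Bochner identity in Gaussian space, and the discrete applications in [7] assume low influences. Our helper is an arbitrary function on the cube, so small influences have to be derived, and our linearization is information-theoretic. Other borrowed ideas are credited where they are used.

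## II. Problem Statement

Let $X$ be uniform on $\{-1,1\}^n$, and let $Y$ be the output of a BSC with input $X$ and crossover probability $\delta\in(0,1/2)$. We write $P(x\mid y)$ for the reverse channel, which is the same BSC. Bob sends $J=f(Y)\in[M]$, where $M=2^k$. For $s>0$,

$$\gamma_s^{(k)}(\delta):=\limsup_{n\to\infty}\min_f\frac{G_s(X\mid f(Y))}{G_s(X)}=(s+1)\limsup_{n\to\infty}\min_f\mathcal C(f),\tag{1}$$

where $\mathcal C(f):=2^{-ns}G_s(X\mid f(Y))$. The equality holds because $2^{-ns}G_s(X)\to1/(s+1)$. Throughout, we let

$$\rho:=1-2\delta,\quad\sigma^2:=1-\rho^2,\quad\alpha:=\frac{s\rho^2}{1+s\sigma^2},\quad\beta:=\frac{\rho}{1+s\sigma^2},\quad N:=\ln M,$$

and $a\cong b$ means that $a/b\to1$. Note that $\alpha<s$ and $1+1/s=\rho^2(1+1/\alpha)$.

**Theorem 1.** *Fix $s>0$ and $0<\delta<1/2$. As $k\to\infty$,*

$$\gamma_s^{(k)}(\delta)\cong(s+1)\,\Gamma(1+\alpha)\,\frac{(1+s\sigma^2)^{s-1/2}}{\rho^s}\,(4\pi k\ln2)^{-(s-\alpha)/2}\;2^{-\alpha k},$$

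*and the Plurality function attains this value asymptotically.*

In particular $\gamma_s^{(k+1)}/\gamma_s^{(k)}\to2^{-\alpha}$, which is the limiting value of one more bit. The theorem follows from (1), Lemma 3, and Theorems 4 and 5. It does not determine $\gamma_s^{(k)}$ for any fixed $k$.

We write $\varphi$, $\Phi$ and $Q=1-\Phi$ for the standard normal density, distribution function and tail. The pair $(Z,Z')$ is standard normal with correlation $\rho$. The noise operator is $T_\rho h(y):=\mathbb E[h(X)\mid Y=y]$. For $h>0$ and real $r$ we let $\|h\|_r:=(\mathbb Eh^r)^{1/r}$, with the geometric mean at $r=0$. Divergences are in nats, and

$$d(m):=\tfrac{1+m}2\ln(1+m)+\tfrac{1-m}2\ln(1-m)$$

is the divergence of a sign with mean $m$ from a uniform sign.

We use two standard inequalities repeatedly. *Gibbs' inequality* states that $\mathbb E_\mu\phi\le D(\mu\|\nu)+\ln\mathbb E_\nu e^\phi$. *Shearer's inequality* [8] states that $\mathbb ED(\mu_S\|\nu_S)\le tD(\mu\|\nu)$ whenever $\nu$ is a product measure and the random set $S$ contains each coordinate with probability at most $t$. We also need the two-point inequalities of Bonami and Borell (see [9]) in strict form.

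**Lemma 2.** *Let $n=1$, let $h>0$ be non-constant, and let $r-1=\rho^2(r'-1)$. If $r>1$ then $\|T_\rho h\|_{r'}<\|h\|_r$. If $r<1$ then $\|T_\rho h\|_{r'}>\|h\|_r$.*

*Proof:* See Appendix A. ∎

## III. An Upper Bound on $\gamma_s^{(k)}(\delta)$

Both bounds are expressed through the continuous increasing function

$$v(a):=\mathbb E\big[\Phi(Z')^s\mid\Phi(Z)=a\big],\qquad v_M:=v(1/M).$$

**Lemma 3.** *As $a\to0$,*

$$v(a)\cong\frac{(1+s\sigma^2)^{s-1/2}}{\rho^s}\;a^\alpha\Big(4\pi\ln\frac1a\Big)^{-(s-\alpha)/2}.$$

*Proof:* See Appendix A. ∎

It follows that $v(ta)/v(a)\to t^\alpha$ for fixed $t>0$, and that for some constant $C$ and all $a,a'\in(0,1)$,

$$v(a')/v(a)\le C\max\{(a'/a)^{\alpha/2},(a'/a)^{2\alpha}\}.\tag{2}$$

The Plurality function takes $M$ disjoint blocks of $\lfloor n/M\rfloor$ coordinates, and returns the index of a block on which the sum of $Y$ is largest.

**Theorem 4.** *The Plurality function satisfies $\limsup_n\mathcal C(f)\le(\Gamma(1+\alpha)+o(1))\,v_M$ as $M\to\infty$.*

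*Proof:* Given $J=j$, let Alice guess in decreasing order of the sum of $x$ over block $j$. Her guessing time divided by $2^n$ is $Q(t)+o(1)$ as $n\to\infty$, uniformly, where $t$ is this sum normalized to unit variance. For fixed $M$, the pairs of normalized block sums of $Y$ and $X$ converge in law to $M$ independent copies of $(Z,Z')$. Her normalized moment therefore converges to $\mathbb Ev(A)$, where $A$ is the minimum of $M$ independent uniform variables on $[0,1]$. By (2) and dominated convergence,

$$\frac{\mathbb Ev(A)}{v_M}=\int_0^M\frac{v(t/M)}{v(1/M)}\Big(1-\frac tM\Big)^{M-1}dt\;\longrightarrow\;\int_0^\infty t^\alpha e^{-t}dt.\qquad∎$$

## IV. A Matching Lower Bound on $\gamma_s^{(k)}(\delta)$

**Theorem 5.** *As $M\to\infty$, we have $\inf_{n,f}\mathcal C(f)\ge(\Gamma(1+\alpha)-o(1))\,v_M$.*

It suffices to consider a sequence $M\to\infty$, with arbitrary $n=n_M$ and $f=f_M$, along which $\mathcal C(f)=O(v_M)$. All limits in this section are taken along this sequence. Define

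$$U_j(x):=\max\{2^{-n}\mathrm{ORD}(x\mid j),\,1/M\},\qquad V_j:=T_\rho(U_j^s),\qquad L_j:=\frac1\alpha\ln\frac{v_M}{V_j}.$$

Up to the truncation, $V_j(y)$ is the cost of sending $j$ when $Y=y$. We call $L_j$ the *score* of $j$. Since $M^{-s}=o(v_M)$,

$$\mathbb EV_J(Y)=\mathcal C(f)+o(v_M),\qquad\Pr(U_j(X)\le u)\le u,\qquad\mathbb EU_j(X)^{-1}\le1+N.\tag{3}$$

Let $f_j$ be the indicator of $\{f=j\}$ and let $g_j:=T_\rho f_j$. Alice guesses in decreasing order of $g_j$. Hence, if $x$ has normalized rank $u$, then $g_j(x)u^{s+1}/(s+1)\le\mathbb E[g_jU_j^s]$. Using $g_j\le1$ when $u<1/M$, we get

$$g_jU_j^{s+1}\le b_j:=(s+1)\mathbb E[g_jU_j^s]+M^{-s-1},\qquad\sum_jb_j=O(v_M).\tag{4}$$

### A. Counting High Scores

Let $\Lambda(a,b):=\Pr(\Phi(Z)\le a,\ \Phi(Z')>b)$. Our first tool is the functional form of Borell's inequality [10], [11], on the cube and for a function with small values. We prove it by the induction of De, Mossel and Neeman [12].

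**Lemma 6.** *There is $a_0=a_0(\rho)>0$ such that for all $n$ and all functions $F,H$ on $\{-1,1\}^n$ with $0\le F\le a_0$ and $0\le H\le1$,*

$$\mathbb E\Lambda(F(Y),H(X))\ge\Lambda(\mathbb EF,\mathbb EH).$$

*Proof:* See Appendix A. ∎

The lemma does not apply to indicators, but it gives a sharp count of high scores through a smooth window.

**Proposition 7.** *For every $\varepsilon>0$ there is a continuous, compactly supported $w\ge0$ with the following properties. The measure $w(u)e^{-u}du$ is a probability measure with mean zero, and $W(u):=\int_{-\infty}^uw$ satisfies*

$$\limsup\sum_j\mathbb EW(L_j(Y)-z)\le(1+\varepsilon)e^{-z}\quad\text{for every }z\in\mathbb R.\tag{5}$$

*In particular, there is a constant $C$ such that for every $z$,*

$$\limsup\sum_j\Pr(L_j(Y)>z)\le Ce^{-z}.\tag{6}$$

*Proof:* Take $r$ large, so that $Q(r/2)\le a_0$. Put $\xi:=-rZ-r^2/2$ and $\xi':=-\beta rZ'-\beta^2r^2/2$. Direct computation gives

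$$\mathbb Ee^{\xi}=\mathbb Ee^{\xi'}=\mathbb Ee^{(1+\alpha)\xi-s\xi'}=1.$$

Define

$$F(z):=\Pr(z+\xi\ge0),\qquad H(t):=\Pr(e^{\xi'}\ge t),\qquad F_1(z):=e^{-\alpha z}\,\mathbb E[e^{-s\xi'};\,z+\xi\ge0].$$

Then $\Lambda(F(z),H(t))=\Pr(z+\xi\ge0,\ e^{\xi'}<t)$. Let $I:=\{z<0:F(z)>F_1(z)\}$ and $w_0:=(F-F_1)\mathbb 1_I$. By Fubini's theorem,

$$\int w_0(z)e^{-z}dz\ge\int_{-\infty}^0F(z)e^{-z}dz-\int_{\mathbb R}F_1(z)e^{-z}dz=1-2Q(r/2)-\frac1{1+\alpha}.\tag{7}$$

Fix $j$ and a small $a>0$, and write $L:=\alpha^{-1}\ln(v(a)/V_j(Y))$. For $u\in(0,1)$, apply Lemma 6 to the functions $F(L)\mathbb 1_I(L)$ and $H(U_j/u)$. The first is at most $a_0$, and we denote its mean by $t$. The second has mean $\Pr(U_j\le ue^{\xi'})\le u$. Since $\Lambda(0,\cdot)=0$ and $\Lambda$ decreases in its second argument,

$$\mathbb E\big[\mathbb 1_I(L)\,\Lambda\big(F(L),H(U_j(X)/u)\big)\big]\ge\Lambda(t,u).$$

Integrate against $su^{s-1}du$, and extend the range on the left to $(0,\infty)$. Using $\mathbb E[U_j(X)^s\mid Y]=v(a)e^{-\alpha L}$, we obtain $v(a)\,\mathbb E[\mathbb 1_I(L)F_1(L)]\ge\int_0^tv$. Consequently,

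$$\mathbb Ew_0(L)\le\int_0^t\Big(1-\frac{v(a')}{v(a)}\Big)da'\le\int_0^a\Big(1-\frac{v(a')}{v(a)}\Big)da'\cong\frac{\alpha}{1+\alpha}\,a\tag{8}$$

as $a\to0$, and this bound does not depend on $n$, $f$ or $j$.

Now let $a=a(z')$ solve $v(a)=v_Me^{-\alpha z'}$, so that $L=L_j-z'$. Then $Ma(z')\to e^{-z'}$, and by (2) we have $Ma(z')=O(e^{-z'/2})$ uniformly on $[z,\infty)$. By (7), for large $r$ there is a continuous, compactly supported $w$ with $0\le w\le w_0$ and $(1+\varepsilon)\int w(u)e^{-u}du\ge\alpha/(1+\alpha)$. Summing (8) over $j$ and integrating over $z'\ge z$ gives

$$\limsup\sum_j\mathbb EW(L_j-z)\le(1+\varepsilon)e^{-z}\int w(u)e^{-u}du\quad\text{for every }z.$$

This statement is preserved when $w$ is translated or multiplied by a positive constant, so we can normalize $w$ as required. Finally, (6) holds because $W(u)$ is a positive constant for large $u$. ∎

### B. The Scores Are Locally Linear

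Fix $\tau>0$ and let $\theta:=\tau/N$. In this subsection constants may depend on $\tau$. Let $S$ contain each coordinate independently with probability $\theta$. We call $\omega:=(S,Y_{S^c})$ a *subcube*. Given $\omega$, the vector $Y_S$ is uniform, and we let $\nu_j(\omega):=\Pr(J=j\mid\omega)$.

We say that $j$ is *$\zeta$-linear on $\omega$* if there is an affine function $\ell(y)=\lambda_0+\sum_{i\in S}\lambda_iy_i$ such that

$$\max_{i\in S}|\lambda_i|\le\zeta,\qquad\tau\le\sum_{i\in S}\lambda_i^2\le3\tau,\qquad\Pr\big(|L_j(Y)-\ell(Y)|>\zeta\mid\omega\big)\le\zeta.$$

**Proposition 8.** *The following claims hold:*

1. $\lim_{\eta\to0}\limsup_M\Pr(\nu_J(\omega)<\eta)=0$.
2. *For every $\zeta>0$, the probability that $J$ is $\zeta$-linear on $\omega$ tends to $1$.*

The proof uses the fact that extra noise of order $1/N$ costs only a constant factor.

**Lemma 9.** *There is $C_0=C_0(\rho,s,\tau)$ such that for all large $M$, all $n$, and all $F,H:\{-1,1\}^n\to[0,1]$,*

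$$\mathbb E[H\,T_{\rho(1-\theta)}F]\le C_0\big(\mathbb E[H\,T_\rho F]+M^{-s-2}\big).$$

*Proof:* See Appendix A. ∎

*Proof of Proposition 8:* Let $t_0:=N^{-1/2}$. We generate $S$ in two stages. First, a set $B$ receives each coordinate with probability $t_0$. Then $S$ receives each coordinate outside $B$ with probability $\theta/(1-t_0)$. Let $Y'$ be obtained from $Y$ by resampling the coordinates in $S$.

**Step 1: A noisy message.** Let $\tilde f_j:=T_{1-\theta}f_j$. Draw $\tilde J$ with $\Pr(\tilde J=j\mid Y)=\tilde f_j(Y)$, independently of $(B,S)$. Then $(\tilde J,Y)$ has the same law as $(J,Y')$. Lemma 9, applied to $f_j$ and $U_j^s$ and summed over $j$, gives

$$\mathbb EV_{\tilde J}(Y)=O(v_M).\tag{9}$$

We also have $\Pr(J=j\mid B,S,Y')=\nu_j(\omega)$. Splitting according to whether the score exceeds $-K$, we see that each of the events $\{\nu_J(\omega)<\eta\}$ and $\{\tilde f_{\tilde J}(Y)<\eta\}$ has probability at most

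$$\Pr(L_{\tilde J}(Y)\le-K)+\eta\sum_j\Pr(L_j(Y)>-K)\le Ce^{-\alpha K}+C\eta e^K+o(1),$$

by (9) and (6). This proves the first claim. Moreover, since $\nu_j\le1$, every set $\mathcal E$ satisfies

$$\Pr\big((J,B,S,Y')\in\mathcal E\big)\le\Pr(\tilde f_{\tilde J}(Y)<\eta)+\eta^{-1}\Pr\big((\tilde J,B,S,Y)\in\mathcal E\big).\tag{10}$$

So a property that holds with probability tending to $1$ for $(\tilde J,B,S,Y)$ also does so for $(J,B,S,Y')$. In Steps 2–5 we work with $\tilde J$.

**Step 2: A single-letter bound.** For a single coordinate, define

$$\kappa_c(y):=\ln(\cosh c+\rho y\sinh c),\qquad P_c(x\mid y):=P(x\mid y)\,e^{cx-\kappa_c(y)},$$

$$\psi(m):=\max_{c\in\mathbb R}\big\{-s\ln\cosh(c/s)-\mathbb E_m\kappa_c(y)\big\},$$

where $\mathbb E_m$ averages over a sign $y$ with mean $m$. The function $\psi$ is convex. The objective is strictly concave in $c$, and its maximizer $c(m)$ is continuous on $[-1,1]$. Taylor expansion gives

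$$c(m)\cong-\alpha m/\rho,\qquad\psi(m)\cong\alpha m^2/2\cong\alpha d(m)\qquad(m\to0).\tag{11}$$

With $h(x)=e^{cx}$, Gibbs' inequality bounds the objective by $\alpha d(m)+\ln\|h\|_{-1/s}-\ln\|T_\rho h\|_{-1/\alpha}$. The objective vanishes at $c=0$, so Lemma 2 gives

$$\psi(m)<\alpha d(m)\quad\text{for all }m\ne0.\tag{12}$$

We tensorize as in entropic proofs of reverse hypercontractivity [13]. Generate $\hat X_1,\dots,\hat X_n$ successively. Put $\hat m_i:=\mathbb E[Y_i\mid\tilde J,\hat X^{i-1}]$ and $\hat c_i:=c(\hat m_i)$, and draw $\hat X_i$ from $P_{\hat c_i}(\cdot\mid Y_i)$. The first-order condition for $c(m)$ says that, given $(\tilde J,\hat X^{i-1})$, the sign $\hat X_i$ has density $e^{-\hat c_ix/s}/\cosh(\hat c_i/s)$ with respect to the uniform law. Gibbs' inequality, applied given $(\tilde J,Y)$ and then given $\tilde J$, together with (3), yields

$$s\,\mathbb E\ln U_{\tilde J}(\hat X)\le\sum_i\mathbb E[\hat c_i\hat X_i-\kappa_{\hat c_i}(Y_i)]+\mathbb E\ln V_{\tilde J}(Y),$$

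$$-\mathbb E\ln U_{\tilde J}(\hat X)\le\sum_i\mathbb E[-\hat c_i\hat X_i/s-\ln\cosh(\hat c_i/s)]+\ln(1+N).$$

Add $s$ times the second inequality to the first. With (9) and Jensen's inequality, this gives

$$\alpha N-O(1)\le-\mathbb E\ln V_{\tilde J}(Y)\le\sum_i\mathbb E\psi(\hat m_i)+O(\ln N).\tag{13}$$

**Step 3: The message acts through many small biases.** Let $Y^{(t)}$ be obtained from $Y$ by erasing each coordinate independently with probability $1-t$. Define $\iota(t):=I(\tilde J;Y^{(t)})$ and $m_i(t):=\mathbb E[Y_i\mid\tilde J,(Y^{(t)}_l)_{l\ne i}]$. Then $\iota(0)=0$, $\iota(1)\le N$, and

$$\iota'(t)=\sum_i\mathbb Ed(m_i(t))$$

is non-decreasing in $t$.

The two laws $P_c(\cdot\mid\pm1)$ have means $\tanh(c\pm\operatorname{artanh}\rho)$, so their total variation distance is at most $\rho$. As in [14], we may therefore generate $\hat X_i$ from $(\tilde J,\hat X^{i-1},Y_i^{(\rho)})$ and independent randomness. Put $m_i':=\mathbb E[Y_i\mid\tilde J,(Y_l^{(\rho)})_{l<i}]$. Jensen's inequality and the chain rule give

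$$\mathbb E\psi(\hat m_i)\le\mathbb E\psi(m_i')\le\mathbb E\psi(m_i(\rho)),\qquad\sum_i\mathbb Ed(m_i')=\iota(\rho)/\rho.$$

By (12) and (13), it follows that $\iota(\rho)\ge\rho N-O(\ln N)$. Convexity of $\iota$ gives $(1-\rho)\iota'(\rho)\le N-\iota(\rho)$ and $\iota(\rho)\le t_0\iota'(t_0)+(\rho-t_0)\iota'(\rho)$. Hence

$$N-o(N)\le\iota'(t_0)\le\iota'(\rho)\le N+O(\ln N).\tag{14}$$

Returning to (13), we conclude that

$$-\mathbb E\ln V_{\tilde J}(Y)\le\alpha N+O(\ln N),\qquad\sum_i\mathbb E\big[(\alpha d-\psi)(m_i(\rho))\big]=O(\ln N).\tag{15}$$

For fixed $\eta>0$, (12) shows that the convex function $(|m|-\eta)_+$ is at most a constant multiple of $\alpha d-\psi$. Since $t_0<\rho$ for large $M$, Jensen's inequality gives

$$\sum_i\Pr(|m_i(t_0)|>2\eta)=O_\eta(\ln N).\tag{16}$$

We now reveal the coordinates in $B$, in the spirit of the pinning method [15]. Let $m_i:=\mathbb E[Y_i\mid\tilde J,B,Y_B]$ for $i\notin B$, let $m_i:=0$ for $i\in B$, and put $c_i:=c(m_i)$. Then $\sum_i\mathbb Ed(m_i)=(1-t_0)\iota'(t_0)=N+o(N)$ by (14).

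Given $(\tilde J,B,Y_B)$, the density of $Y_{B^c}$ is at most $1/p$, where $p$ is the conditional probability of the value of $\tilde J$ given $(B,Y_B)$. So $\sum_id(m_i)\le\ln(1/p)$. Since there are only $M$ messages, $\Pr(\ln(1/p)>N+x)\le e^{-x}$. Together with the value of the mean, this shows that $N^{-1}\sum_id(m_i)\to1$ in $L^1$. By (11) and (16),

$$\sum_i\mathbb E\psi(m_i)=\alpha N+o(N),\qquad\frac1N\sum_ic_i^2\to\frac{2\alpha^2}{\rho^2}\ \text{ in }L^1,\qquad\sum_i\mathbb Ec_i^4=o(N).\tag{17}$$

The set $S$ samples $B^c$ at rate $(1+o(1))\tau/N$. A union bound with (16), and Chebyshev's inequality with (17), give

$$\max_{i\in S}|c_i|\to0,\qquad\sum_{i\in S}c_i^2\to2\tau\alpha^2/\rho^2\qquad\text{in probability}.\tag{18}$$

**Step 4: The inputs that account for the cost.** Define the probability distribution

$$\pi_{j,y}(x):=U_j(x)^sP(x\mid y)/V_j(y).$$

Draw $\tilde X$ from $\pi_{\tilde J,Y}$, independently of $(B,S)$. Let $p_j:=\Pr(\tilde J=j)$ and $q_j:=U_j^s\,T_\rho(\tilde f_j/V_j)$, so that $q_j/p_j$ is the density of $\tilde X$ given $\tilde J=j$. Put

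$$\Delta_1:=\mathbb ED\big(\pi_{\tilde J,Y}\,\|\,P(\cdot\mid Y)\big),\qquad\Delta_2:=\mathbb E\ln\frac{q_{\tilde J}(\tilde X)}{p_{\tilde J}},\qquad\Xi:=\frac{U_{\tilde J}(\tilde X)\,q_{\tilde J}(\tilde X)}{p_{\tilde J}}.$$

We claim that

$$\Delta_1+s\Delta_2\le\alpha N+o(N).\tag{19}$$

The left side equals $-\mathbb E\ln V_{\tilde J}(Y)+s\,\mathbb E\ln\Xi$. By (15), it suffices to show that $\mathbb E\ln\Xi\le o(N)$. Let $\tilde g_j:=T_\rho\tilde f_j$. Each of the following bounds holds at $(j,x)=(\tilde J,\tilde X)$ with probability tending to $1$.

- **$q_j\le2NU_j^s\tilde g_j/v_M$.** Let $q_j^0$ be defined like $q_j$, with $\tilde f_j$ restricted to $\{V_j\ge v_M/N\}$. Then $q_j^0\le NU_j^s\tilde g_j/v_M$. The event $q_j>2q_j^0$ has probability at most $2\sum_j\mathbb E(q_j-q_j^0)=2\Pr(V_{\tilde J}(Y)<v_M/N)$, which tends to $0$ by (6).
- **$\tilde g_j\le2C_0g_j$.** Let $E_j$ be the set where this fails. Lemma 9, applied to $f_j$ and $\mathbb 1_{E_j}$, gives $\mathbb E[\tilde g_j\mathbb 1_{E_j}]\le2C_0M^{-s-2}$. Since $q_j\le M^s\tilde g_j$, the failure probability is at most $2C_0/M$.
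- **$b_j/p_j\le Nv_M$.** This follows from (4) and Markov's inequality.

Together with (4), these bounds give $\Xi\le4C_0N^2$ with probability tending to $1$. We always have $\Xi\le M^s/p_{\tilde J}$, and $\mathbb E(\ln(1/p_{\tilde J})-N)_+\le1$. Hence $\mathbb E\ln\Xi\le o(N)$, which proves (19).

**Step 5: The distribution $\pi$ is nearly a product.** Let $R:=\prod_iP_{c_i}(\cdot\mid Y_i)$. Let $\Delta_3$ be the expected divergence from uniform of the law of $\tilde X_{B^c}$ given $(\tilde J,B,Y_B)$. Gibbs' inequality under this conditioning gives

$$-\mathbb E\sum_ic_i\tilde X_i\le s\Delta_3+s\sum_i\mathbb E\ln\cosh(c_i/s).$$

Therefore

$$\mathbb ED(\pi_{\tilde J,Y}\|R)=\Delta_1-\mathbb E\sum_i\big[c_i\tilde X_i-\kappa_{c_i}(Y_i)\big]\le\Delta_1+s\Delta_3-\sum_i\mathbb E\psi(m_i).\tag{20}$$

By the chain rule and data processing, $\Delta_3$ is at most the expected divergence of the law of $(\tilde X,Y_B)$, given $(\tilde J,B)$, from the law of $(X,Y_B)$. Expand this divergence by conditioning on $\tilde X$, and apply Shearer's inequality to the conditional law of $Y$. The expected divergence of the full pair $(\tilde X,Y)$ given $\tilde J$ is $\iota(1)+\Delta_1\le(1+s)N$, so

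$$\Delta_3\le\Delta_2+t_0(1+s)N.$$

By (17) and (19), the right side of (20) is at most $o(N)$. Shearer's inequality for $S$ and Pinsker's inequality now give

$$\big\|(\pi_{\tilde J,Y})_S-R_S\big\|_{\mathrm{TV}}\to0\quad\text{in probability}.\tag{21}$$

**Step 6: Linearity.** The $c_i$ are fixed functions of $(j,B,y_B)$. By (10), both (18) and (21) remain true with $(J,Y')$ in place of $(\tilde J,Y)$, and we make this replacement. Condition on $\mathcal F:=(J,B,S,Y_{S^c})$. This fixes the $c_i$ and leaves $Y'_S$ uniform. The ratio of the two measures in (21) is $\exp(\phi_1(x_S)-\phi_2(Y'_S))$, where

$$\phi_1(x_S):=\ln\sum_{x_{S^c}}P(x_{S^c}\mid Y_{S^c})\,U_J(x)^s-\sum_{i\in S}c_ix_i,\qquad\phi_2(Y'_S):=\ln V_J(Y')-\sum_{i\in S}\kappa_{c_i}(Y'_i).$$

Thus $\phi_1(X'_S)-\phi_2(Y'_S)\to0$ in probability when $X'_S$ is drawn from $R_S$. The same is true when $X'_S$ is drawn from $P(\cdot\mid Y'_S)$, because $D(P(\cdot\mid Y'_S)\|R_S)\le\frac12\sum_{i\in S}c_i^2$ is bounded in probability.

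In the latter case $(X'_S,Y'_S)$ is a uniform BSC pair given $\mathcal F$, so its maximal correlation is $\rho$. Let $\mu$ be a conditional median of $\phi_2$, and let $\bar\phi_l$ be $\phi_l-\mu$ clipped to $[-1,1]$. Then

$$\sigma^2\operatorname{Var}(\bar\phi_2\mid\mathcal F)\le\mathbb E[(\bar\phi_1-\bar\phi_2)^2\mid\mathcal F]\to0$$

in probability. Since $\bar\phi_2$ has conditional median $0$, we get $\phi_2-\mu\to0$ in probability. Equivalently,

$$L_J(Y')-\frac1\alpha\Big(\ln v_M-\mu-\sum_{i\in S}\kappa_{c_i}(Y_i')\Big)\to0\quad\text{in probability}.$$

On $\{-1,1\}$ the function $\kappa_c$ is affine, with slope $\operatorname{artanh}(\rho\tanh c)\cong\rho c$ as $c\to0$. By (18), the slopes $\lambda_i$ of this approximation satisfy $\max_i|\lambda_i|\to0$ and $\sum_i\lambda_i^2\to2\tau$ in probability. This proves the second claim. ∎

### C. The Competition Between Messages

The last ingredient is an approximate one-sided version of Šidák's inequality. A comparison of this kind is used in [7, Section 10]. The idea of centering by an exponential tilt appears in [16], and correlation inequalities under a centering condition go back to [17].

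**Lemma 10.** *For every $\varepsilon>0$ there is $p_0\in(0,1/2)$ with the following property. If $Z_1,\dots,Z_m$ are jointly Gaussian with arbitrary means and positive variances, and $\Pr(Z_j>z)\le p_0$ for all $j$, then*

$$\Pr\big(\max_jZ_j\le z\big)\ge\exp\Big(-(1+\varepsilon)\sum_j\Pr(Z_j>z)\Big).$$

*Proof:* See Appendix A. ∎

*Proof of Theorem 5:* Fix $z\in\mathbb R$ and $\varepsilon>0$. Take $w$ from Proposition 7, with support in $[-K,K]$, and take $p_0$ from Lemma 10. Put $p_1:=Q(Q^{-1}(p_0)+1)$. Choose $\tau$ so large that

$$e^{K^2/(2\tau)}\le1+\varepsilon,\qquad(1+\varepsilon)^2e^{-z-\sqrt\tau}\le\varepsilon p_1.$$

Let $\mathcal J(\omega)$ be the set of messages $j$ that are $\zeta_M$-linear on $\omega$ and satisfy $\nu_j(\omega)\ge\eta$. By Proposition 8, we can choose $\eta>0$ and $\zeta_M\to0$ so that $\Pr(J\notin\mathcal J(\omega))\le\varepsilon+o(1)$.

For $j\in\mathcal J(\omega)$, let $Z_j$ be the affine approximation of $L_j$, evaluated at a standard Gaussian vector in place of $Y_S$. The same vector is used for all $j$. There are at most $1/\eta$ such messages, their slopes tend to $0$, and their variances lie in $[\tau,3\tau]$. By the multivariate central limit theorem, the conditional joint distribution functions of $(L_j)_{j\in\mathcal J(\omega)}$ and $(Z_j)_{j\in\mathcal J(\omega)}$ differ by $o(1)$, uniformly in $\omega$ and in the argument. The uniformity follows by passing to subsequences on which the covariance matrices converge, since the limiting marginals are continuous.

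Let $\varphi_j$ be the conditional density of $Z_j$. The logarithm of $u\mapsto e^u\varphi_j(t+u)$ is quadratic, with second derivative at least $-1/\tau$. Jensen's inequality for the centered probability measure $w(u)e^{-u}du$ therefore gives

$$\mathbb E[w(Z_j-t)\mid\omega]=\int e^u\varphi_j(t+u)\,w(u)e^{-u}du\ge\varphi_j(t)\,e^{-K^2/(2\tau)}.$$

Integrate over $t>z'$, replace $Z_j$ by $L_j$ on the left, and apply (5). For every $z'$ we obtain

$$\limsup\,\mathbb E\sum_{j\in\mathcal J(\omega)}\Pr(Z_j>z'\mid\omega)\le(1+\varepsilon)^2e^{-z'}.\tag{22}$$

If $\Pr(Z_j>z\mid\omega)>p_0$, then $\Pr(Z_j>z+\sqrt\tau\mid\omega)\ge p_1$. By (22) and Markov's inequality, the subcubes on which this happens for some $j\in\mathcal J(\omega)$ have probability at most $\varepsilon+o(1)$. Lemma 10 applies on all other subcubes. Using Jensen's inequality and (22) again,

$$\Pr(L_J(Y)\le z)\ge\Pr\Big(\max_{j\in\mathcal J(\omega)}L_j(Y)\le z\Big)-\varepsilon-o(1)\ge\exp\big(-(1+\varepsilon)^3e^{-z}\big)-2\varepsilon-o(1).$$

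Let $\varepsilon\to0$ and put $t=e^{-z}$. We have shown that $\liminf\Pr(V_J(Y)\ge t^\alpha v_M)\ge e^{-t}$ for every $t>0$. By Fatou's lemma,

$$\liminf\frac{\mathbb EV_J(Y)}{v_M}\ge\int_0^\infty\alpha t^{\alpha-1}e^{-t}dt=\Gamma(1+\alpha),$$

and (3) completes the proof. ∎

## V. Numerical Comparison

The table lists the exponent $e$ in the decay $2^{-ek+o(k)}$ of the earlier bounds and of the true guessing efficiency. For the $k$-bit Dictator, Arikan's formula [2] gives $e=s\,(1-H_{1/(1+s)}(\delta))$, where $H_r$ is the binary Rényi entropy in bits.

| $\delta$ | $s$ | Dictator (upper bound) | Theorem 1: $\alpha$ | Maximum entropy (lower bound): $s\rho^2$ |
|---|---|---|---|---|
| 0.1 | 1 | 0.322 | 0.471 | 0.640 |
| 0.1 | 5 | 0.593 | 1.143 | 3.200 |
| 0.4 | 1 | 0.015 | 0.020 | 0.040 |
| 0.4 | 5 | 0.025 | 0.034 | 0.200 |

The maximum-entropy exponent grows linearly in $s$, whereas the true exponent stays below $\rho^2/(1-\rho^2)$.

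## VI. The Exponent for a General Channel

Now let the $X_i$ be i.i.d. and uniform on a finite alphabet $\mathcal X$, and let the channel be memoryless with a finite output alphabet. Define $\gamma_s^{(k)}$ and $\mathcal C(f)$ as in (1), with $|\mathcal X|^n$ in place of $2^n$. For a single letter, write $Th(y):=\mathbb E[h(X_1)\mid Y_1=y]$, and let

$$\alpha^*:=\inf\big\{a>0:\ \|Th\|_{-1/a}\ge\|h\|_{-1/s}\ \text{ for all }h>0\big\}.$$

Jensen's inequality shows that $a=s$ is admissible. This constant plays the role that the strong data-processing constant, multiplied by $s$, plays in the bound of [3].

**Theorem 11.** *For every such channel and every $s>0$, we have $\lim_{k\to\infty}-\frac1k\log_2\gamma_s^{(k)}=\alpha^*$.*

*Proof:* Let $a\le s$ be admissible. The defining inequality extends to $n$ letters, one coordinate at a time, by the concavity of $\|\cdot\|_{-1/s}$. Define $U_j$ and $V_j$ as in Section IV, but truncate at $M^{-2}$. Then $\mathbb EV_j^{-1/a}\le(\mathbb EU_j^{-1})^{s/a}\le(1+2N)^{s/a}$, and so

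$$\mathcal C(f)+M^{-2s}\ge\mathbb EV_J\ge\Big(\sum_j\mathbb EV_j^{-1/a}\Big)^{-a}\ge M^{-a}(1+2N)^{-s}.$$

Conversely, let $0<a<\alpha^*$, and choose $h$ with $\|Th\|_{-1/a}<\|h\|_{-1/s}=1$. The function $Th$ is not constant, since $\mathbb Eh\ge1$. Let $P^*\propto(Th)^{-1/a}P_Y$ and $D:=D(P^*\|P_Y)>0$. Then $\mathbb E_{P^*}\ln Th<-aD$.

Take $M$ blocks of length $m=\lfloor(1-\varepsilon)N/D\rfloor$, and call a block *good* if $\prod_iTh(Y_i)\le e^{-amD}$ on it. By a change of measure to $P^*$, a block is good with probability at least $e^{-mD-o(m)}$. So a good block exists except with probability at most $\exp(-M^{\varepsilon-o(1)})$. Bob names a good block if there is one, and Alice guesses in increasing order of $\prod_ih(x_i)$ over that block. By Markov's inequality, the $s$th power of her normalized guessing time is at most $\prod_ih(X_i)$. Hence

$$\mathcal C(f)\le e^{-amD}+\exp(-M^{\varepsilon-o(1)})=M^{-a(1-\varepsilon)+o(1)}.$$

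Let $\varepsilon\to0$ and $a\to\alpha^*$. If $\alpha^*=0$, the trivial bound $\gamma_s^{(k)}\le1$ suffices. ∎

*Remark 12.* For the binary erasure channel with erasure probability $\epsilon\in(0,1)$, taking $h=(t,1)$ with $t\to0$ gives $\alpha^*\ge s/\log_2\frac2{1-\epsilon}$. For $\epsilon\ge1/2$ this is at least $s(1-\epsilon)$, which exceeds $s(1-\epsilon)/(1+s\epsilon)$. So Theorem 1 does not extend to other channels by simply reading $\rho$ as the maximal correlation.

## Appendix A. Proofs

*Proof of Lemma 2:* By scaling and symmetry, take $h(x)=1+x\tanh\lambda$ with $\lambda>0$. Let $\lambda$ vary with $r$ so that $|r-1|\tanh^2\lambda$ stays constant. It suffices to show that $\ln\|h\|_r=r^{-1}\ln\cosh r\lambda-\ln\cosh\lambda$ is then strictly decreasing in $r$. For $r\ne0$, with $m:=\tanh r\lambda$, its derivative is

$$\frac{d(m)}{r^2}-\frac{\sinh((r-1)\lambda)\sinh\lambda}{2(r-1)\cosh r\lambda}\le\frac{d(m)-1+\sqrt{1-m^2}}{r^2}<0.$$

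The first inequality is the log-convexity of $\sinh(t)/t$, applied at $(r-1)\lambda$ and $\lambda$. The second holds because $d'(m)=\operatorname{artanh}m<m/\sqrt{1-m^2}$ for $0<m<1$. ∎

*Proof of Lemma 3:* Let $a=Q(t)$, so that $v(a)=\mathbb EQ(\rho t+\sigma Z)^s$. Negative arguments of $Q$ contribute at most $e^{-\rho^2t^2/(2\sigma^2)}$, which is negligible because $\alpha<\rho^2/\sigma^2$. For $x\ge0$, write $Q(x)=e^{-x^2/2}\chi(x)$, where $\chi$ is bounded and $\chi(x)\cong1/(x\sqrt{2\pi})$ as $x\to\infty$. Multiplying the law of $\rho t+\sigma Z$ by $e^{-sx^2/2}$ gives $(1+s\sigma^2)^{-1/2}e^{-\alpha t^2/2}$ times a normal law with mean $\beta t$ and fixed variance. Hence

$$v(a)\cong(1+s\sigma^2)^{-1/2}\,e^{-\alpha t^2/2}\,(\beta t\sqrt{2\pi})^{-s}.$$

Now substitute $e^{-t^2/2}\cong at\sqrt{2\pi}$ and $t^2\cong2\ln(1/a)$. ∎

*Proof of Lemma 6:* By averaging out one coordinate at a time, it suffices to treat $n=1$. The notation in this proof is local. Let $a=\Phi(y)$ and $b=\Phi(x)$ be the two means, which we may assume lie in $(0,1)$. Put

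$$\Delta(A,B):=\mathbb E\Lambda(a+AY,\,b+BX)-\Lambda(a,b).$$

We show that $\Delta\ge0$ on its whole domain whenever $\max\{|x|,|y|\}$ is large enough. This covers all $a\le a_0$ for a suitable $a_0$. With $\varphi_\rho$ the density of $(Z,Z')$,

$$\Lambda_a=Q\Big(\frac{x-\rho y}\sigma\Big),\qquad\Lambda_b=-\Phi\Big(\frac{y-\rho x}\sigma\Big),$$

$$\Lambda_{aa}=\frac{\rho\,\varphi_\rho(x,y)}{\varphi(y)^2},\qquad\Lambda_{bb}=\frac{\rho\,\varphi_\rho(x,y)}{\varphi(x)^2},\qquad\Lambda_{ab}=-\frac{\varphi_\rho(x,y)}{\varphi(x)\varphi(y)}.\tag{23}$$

The signs in (23) show that $\Delta\ge0$ when $AB\le0$. Also, $\Delta(-A,-B)=\Delta(A,B)$. Up to affine terms, which do not affect $\Delta$, the function $\Lambda$ is invariant under exchanging $a$ and $b$, and under $(a,b)\mapsto(1-a,1-b)$.

So if the claim fails, it fails along a sequence with $y\le-|x|$ and $y\to-\infty$, at interior points $(A_0,B_0)$ with $A_0,B_0>0$. Let $(A,B)$ minimize $\Delta$ on $[0,A_0]\times[0,B_0]$. At this point $A,B>0$, $\Delta<0$, and both partial derivatives of $\Delta$ are at most $0$.

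*The increments are of order at most $1/|y|$.* Write $a\pm A=\Phi(y_\pm)$ and $b\pm B=\Phi(x_\pm)$, and let $R:=(\rho x-y)/\sigma^2$, which is of order $|y|$. The condition $\partial_B\Delta\le0$ reads

$$\mathbb E\Big[\Phi\Big(\frac{y_Y-\rho x_-}\sigma\Big)\,\Big|\,X=-1\Big]\le\mathbb E\Big[\Phi\Big(\frac{y_Y-\rho x_+}\sigma\Big)\,\Big|\,X=1\Big].\tag{24}$$

It implies that $y_--\rho x_-\le y_+-\rho x_+$. Together with the analogous consequence of $\partial_A\Delta\le0$, this gives

$$\rho\le\frac{y_+-y_-}{x_+-x_-}\le\frac1\rho.\tag{25}$$

Recall that $(\ln\Phi)'(t)\ge|t|$ for $t<0$. Since $\Phi(y_+)\le2\Phi(y)$, we get $y_+-y=O(1/R)$, and hence $(y_+-\rho x_+)/\sigma\le-\sigma R+o(1)$. By (24),

$$\frac{1-\rho}2\,\Phi\Big(\frac{y_+-\rho x_-}\sigma\Big)\le\Phi\Big(\frac{y_+-\rho x_+}\sigma\Big).$$

The same bound on $(\ln\Phi)'$ now gives $x_+-x_-=O(1/R)$. By (25), also $y_+-y_-=O(1/R)$.

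*Rescaling.* Use the coordinates $x'=x+u/R$ and $y'=y+t/R$. Pass to a subsequence on which the coordinates $u_\pm,t_\pm$ of $x_\pm,y_\pm$ converge, and on which $(\rho y-x)/(\sigma^2R)\to p\in[-1,1]$. Put $\xi:=p+\rho$ and $\eta:=1+\rho p>0$, so that $-x/R\to\xi$ and $-y/R\to\eta$. Then

$$\tilde a:=R\,\frac{\Phi(y')-a}{\varphi(y)}\to\frac{e^{\eta t}-1}\eta,\qquad\tilde b:=R\,\frac{\Phi(x')-b}{\varphi(x)}\to\frac{e^{\xi u}-1}\xi,\qquad\frac{\varphi_\rho(x',y')}{\varphi_\rho(x,y)}\to e^{pu+t},$$

where the middle limit is $u$ if $\xi=0$. Regard $R^2\Lambda/\varphi_\rho(x,y)$ as a function of $(\tilde a,\tilde b)$. By (23), up to affine terms it converges, locally uniformly with all derivatives, to

$$\Lambda_\infty=-\frac1p\,e^{pu+t}\quad(p\ne0),\qquad\Lambda_\infty=e^t(\rho t-u)\quad(p=0).$$

Let $\tilde\Delta$ be the corresponding rescaling of $\Delta$, and let $\Delta_\infty$ be its limit. There are two cases.

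*Case 1: $t_+-t_-\to0$.* By (25), both rescaled increments $\tilde A,\tilde B$ tend to $0$. By (23) and evenness,

$$\tilde\Delta=\frac\rho2(\tilde A-\tilde B)^2+P_4(\tilde A,\tilde B)+O(\tilde A^6+\tilde B^6),$$

where the quartic form $P_4$ converges to that of $\Delta_\infty$. For $p\xi\ne0$, expanding $\Lambda_\infty=-p^{-1}(1+\xi\tilde b)^{p/\xi}(1+\eta\tilde a)^{1/\eta}$ gives

$$\lim P_4(1,1)=-\frac\rho{24}\big[(p+2\rho)(\rho-2p)+6\rho p+(1+2\rho p)(\rho p-2)\big]=\frac{\rho\sigma^2(1+p^2)}{12}>0.$$

By continuity, this holds for every $p$. So $P_4$ is uniformly positive in directions near the diagonal, and the quadratic term dominates in all other directions. Hence $\tilde\Delta>0$ eventually, a contradiction.

*Case 2: the limits of $t_+$ and $t_-$ differ.* In the limit, write $u=u_X$ and $t=t_Y$. The increments are centered, so $\|e^t\|_\eta=\|e^u\|_\xi=1$.

If $p\ne0$, then $\Delta_\infty=(1-\mathbb E[e^{pu}\,T_\rho e^t])/p$. The exponents $\xi/p$ and $\xi/\rho$ are conjugate, and $\eta-1=\rho^2(\xi/\rho-1)$. For $p>0$, Hölder's inequality and Lemma 2 show that the expectation is less than $1$. For $p<0$, the reverse Hölder inequality (Jensen's inequality if $\xi=0$) and Lemma 2 show that it is greater than $1$.

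If $p=0$, let $m\ne0$ be the mean of $Y$ under the density $e^t$. Gibbs' inequality gives $\Delta_\infty\ge\rho\,d(m)-d(\rho m)/\rho$. This is positive because $d(m)=\sum_{l\ge1}m^{2l}/(2l(2l-1))$.

In all cases $\Delta_\infty>0$, which contradicts $\tilde\Delta<0$. ∎

*Proof of Lemma 9:* Let $\phi(r):=\mathbb E[H\,T_rF]$. Apart from trivial cases, $0<\phi(r)<1$ for $0<r<1$. Put $F_r:=T_{\sqrt r}F$ and $H_r:=T_{\sqrt r}H$. By the Fourier expansion, $\phi(r)=\mathbb E[F_rH_r]$ and $r\phi'(r)=\mathbb E\langle\nabla F_r,\nabla H_r\rangle$, where $\nabla$ is the gradient of the multilinear extension.

Let $\mu_x$ be the product measure with mean $\sqrt r\,x$, and let $m$ be the mean vector of the probability measure $F\mu_x/F_r(x)$. Then

$$\nabla F_r(x)=\frac{\sqrt r}{1-r}\,F_r(x)\,(m-\sqrt r\,x).$$

The divergence of this measure from $\mu_x$ is at most $\ln(1/F_r(x))$. Superadditivity and Pinsker's inequality give $|m-\sqrt r\,x|^2\le2\ln(1/F_r(x))$, and the same holds for $H$. By the Cauchy–Schwarz, arithmetic-geometric mean and Jensen inequalities,

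$$|\phi'(r)|\le\frac1{(1-r)^2}\,\mathbb E\Big[F_rH_r\ln\frac1{F_rH_r}\Big]\le\frac{\phi(r)\ln(1/\phi(r))}{(1-r)^2}.$$

So $\ln\ln(1/\phi)$ is Lipschitz on $(0,\rho]$ with constant $C=(1-\rho)^{-2}$, and hence $\phi(\rho(1-\theta))\le\phi(\rho)^{1-C\theta}$. Finally, for large $M$ and all $x\ge0$, we have $x^{1-C\theta}\le e^{C\tau(s+2)}(x+M^{-s-2})$. ∎

*Proof of Lemma 10:* Realize the events $\{Z_j\le z\}$ as half-spaces $H_j=\{x:\langle e_j,x\rangle\le t_j\}$ under a standard Gaussian measure $\mathcal N$ on $\mathbb R^m$, with $|e_j|=1$ and $t_j>0$. For a convex set $K$ with $0$ in its interior, define

$$\mathsf m(K):=\min_u\int_Ke^{\langle u,x\rangle}\,d\mathcal N(x).$$

The minimum is attained, $\mathsf m(K)\le\mathcal N(K)$, and $\mathsf m(\mathbb R^m)=1$. By induction, it suffices to show that $\mathsf m(K\cap H)\ge e^{-(1+\varepsilon)Q(t)}\,\mathsf m(K)$ for $H=\{\langle e,x\rangle\le t\}$, whenever $t$ is large in terms of $\varepsilon$.

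Let $u$ attain $\mathsf m(K\cap H)$, and let $\mu$ be the probability measure proportional to $\mathbb 1_Ke^{\langle u,x\rangle}\mathcal N$. Then $\mathsf m(K\cap H)\ge\mu(H)\,\mathsf m(K)$, and stationarity gives $\mathbb E_\mu[x\mid H]=0$.

By Prékopa's theorem, the law of $\langle e,x\rangle$ under $\mu$ has a log-concave density with respect to the standard normal law. By the contraction theorem [18], it is therefore the law of $\phi(Z)$ for an increasing $1$-Lipschitz function $\phi$. If $\mu(H)=1$ we are done. Otherwise $\mu(H)=\Phi(t')$, where $\phi(t')=t$, and

$$0=\mathbb E[\phi(Z)\mid Z\le t']\ge t-\mathbb E[t'-Z\mid Z\le t']=t-t'-\varphi(t')/\Phi(t').$$

The function $t'+\varphi(t')/\Phi(t')$ is bounded on every left half-line, so $t\to\infty$ forces $t'\to\infty$. Then $t-t'\le2\varphi(t')=o(1/t')$, and hence $Q(t')\le(1+o(1))Q(t)$, uniformly in $K$. Thus $\mu(H)\ge e^{-(1+\varepsilon)Q(t)}$ for large $t$. ∎
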